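# Sharp Approximation Bounds for Matching Three Groups with Near-Fine Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational study with two control groups or two evidence factors calls for matched sets drawn from three groups. Karmakar, Small and Rosenbaum showed how to match each member of one group to $\rho$ members of a second and $\kappa$ members of a third, with near-fine balance for a nominal covariate, at a total distance no more than $1+\max(\rho,\kappa)$ times the minimum. They assumed one of the three triangle inequalities. We show that when all three hold, as they do for Mahalanobis distances, the multiplier can be replaced by $1+2\rho\kappa/(\rho+\kappa)$, which is below 3 whenever $\rho$ or $\kappa$ is one. Unless P = NP, no polynomial-time algorithm has a smaller multiplier when the number of balanced categories is unrestricted, and the original multiplier is likewise the best possible under the original assumption. With all three triangle inequalities and a fixed number of categories, a new algorithm does strictly better for every $\rho$ and $\kappa$. Its multiplier is $4/3$ for matched triples and $1+2\{\rho\kappa-\min(\rho,\kappa)\}/(\rho+\kappa)$ otherwise. Without a balance constraint it is deterministic and takes cubic time. With a fixed number of categories it is randomized, takes polynomial time, and adds an arbitrarily small $\epsilon$ to the multiplier.

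Keywords: Approximation algorithm; evidence factors; fine balance; hardness of approximation; matching; multiple control groups.

## 1 How close to optimal can a design with three groups be?

### 1.1 Existing guarantees

Minimum distance matching of two groups is a network flow problem. It remains one when a nominal covariate must be finely or near-finely balanced; see Rosenbaum (1989), Rosenbaum, Ross and Silber (2007) and Yang et al. (2012). A third group makes the problem NP-hard, so one looks for a polynomial-time algorithm whose total distance never exceeds a stated multiple of the minimum.

For three groups of equal size in which everyone is matched, Crama and Spieksma (1992) obtained the multiplier $4/3$ under the triangle inequality. They match two groups, attach the third, and keep the best of the three ways to begin. Bandelt, Crama and Spieksma (1994) treat more groups of equal size. Nattino, Song and Lu (2022) give an iterative algorithm for observational studies with one unit from each of several groups.

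Karmakar, Small and Rosenbaum (2019), hereafter KSR, allowed groups of unequal size, $\rho$ and $\kappa$ controls from the two comparison groups, and near-fine balance. Their Proposition 1 gives the multiplier $1+\max(\rho,\kappa)$, and we know of no smaller published multiplier for their problem. It equals 2 for triples. They point out that the choice among three beginnings is lost when the groups differ in size, because the first match has to involve the smallest group.

### 1.2 What can be improved, and what cannot

KSR bound the distance between two controls from above, but never from below. In §3.1, a number $\theta\in[0,1]$ records how much of the corresponding lower bound holds, with $\theta=0$ for their assumption and $\theta=1$ for a metric. Proposition 1 shows that their algorithm has the multiplier

$$
\Phi(\rho,\kappa,\theta)=\max\left\{1+\frac{2\rho\kappa}{\rho+\kappa},\ \frac{1+\max(\rho,\kappa)}{1+\theta\max(\rho,\kappa)}\right\}.
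$$

This is their bound when $\theta=0$, and it is strictly smaller when $\theta>0$ and $\rho\ne\kappa$. Proposition 3 shows that it is NP-hard to improve on $\Phi$ when the number of categories is unrestricted. Assuming P $\neq$ NP, the best multiplier for their problem is therefore determined for every $\rho$ and $\kappa$.

Further progress requires a restriction on the problem. For metric distances and a fixed number of categories, Proposition 2 attains, to within any $\epsilon>0$ and with high probability,

$$
\Psi(1,1)=\frac43,\qquad
\Psi(\rho,\kappa)=1+\frac{2\{\rho\kappa-\min(\rho,\kappa)\}}{\rho+\kappa}\quad\text{for }(\rho,\kappa)\ne(1,1).
$$

Here $\Psi(\rho,\kappa)<\Phi(\rho,\kappa,1)$ in every case. In particular, the constant of Crama and Spieksma is recovered for groups of unequal size.

## 2 Motivating example: the designs used to study side airbags

KSR compared crashes from three eras of side airbag availability, using 1-1-1 and 1-3-1 matched sets. Their distance satisfied the triangle inequality, and they balanced indicators of rollover and fire, so there were few categories. Table 1 gives the multipliers for these two designs and some others. They are worst-case guarantees; the crash data are not reanalyzed here.

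Table 1: Multipliers for metric distances. In the last column, $\epsilon$ is added if there is more than one category.

| Design | KSR | Proposition 1, any number of categories | Proposition 2, fixed number of categories |
|---|---|---|---|
| 1-1-1 | 2 | 2 | 4/3 |
| 1-2-1 | 3 | 7/3 | 5/3 |
| 1-3-1 | 4 | 5/2 | 2 |
| 1-5-1 | 6 | 8/3 | 7/3 |
| 1-2-2 | 3 | 3 | 2 |

The example in §3.5 of KSR suggests where a gain might come from. A unit $i$ lies at 1 on a line. Controls $j_1$ and $k_1$ lie at 0, and controls $j_2$ and $k_2$ lie slightly below 2 and 3. Their algorithm takes $j_2$ because it is nearest to $i$, and finishes with a distance near 4 when 2 was available. Choosing the whole route from $i$ to $j$ to $k$ at once avoids the mistake. Such routes can be chosen for all units simultaneously, without first deciding which controls to discard.

## 3 The problem, two algorithms, and their guarantees

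### 3.1 Blocks and distances

We follow the notation of KSR. The disjoint groups $\mathcal I,\mathcal J,\mathcal K$ have sizes $I$, $J\ge\rho I$ and $K\ge\kappa I$, where $\rho$ and $\kappa$ are positive integers. Put $N=I+J+K$. It will not matter which of $J$ and $K$ is larger.

For $i\in\mathcal I$, $j\in\mathcal J$ and $k\in\mathcal K$, the distances $\delta_{ij},\delta'_{ik},\delta''_{jk}$ are nonnegative and possibly infinite. In statements about running time, finite distances are rational. KSR require

$$
\delta''_{jk}\le\delta_{ij}+\delta'_{ik}. \tag{1}
$$

For $0\le\theta\le1$, call the distances a *$\theta$-array* if (1) holds and

$$
\delta''_{jk}\ge\theta\,|\delta_{ij}-\delta'_{ik}|\quad\text{whenever }\delta_{ij}\text{ and }\delta'_{ik}\text{ are finite}. \tag{2}
$$

Call them a *metric array* if each of $\delta_{ij},\delta'_{ik},\delta''_{jk}$ is always at most the sum of the other two. The arrays of KSR are exactly the 0-arrays, and every metric array is a 1-array.

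A block $B=(i,j_1,\dots,j_\rho,k_1,\dots,k_\kappa)$ of distinct units has distance

$$
\delta_B=\sum_{\ell=1}^{\rho}\delta_{ij_\ell}+\sum_{r=1}^{\kappa}\delta'_{ik_r}+\sum_{\ell=1}^{\rho}\sum_{r=1}^{\kappa}\delta''_{j_\ell k_r}. \tag{3}
$$

A design $\mathcal B$ consists of $I$ disjoint blocks, and its distance is $\delta_{\mathcal B}=\sum_{B\in\mathcal B}\delta_B$.

### 3.2 Near-fine balance and the optimal design

Each unit belongs to one of $C$ categories. Let $f_{c1},f_{c2},f_{c3}$ count the members of $\mathcal I,\mathcal J,\mathcal K$ in category $c$, and put

$$
f_{c\min}=\min(f_{c1},f_{c2}/\rho,f_{c3}/\kappa),\qquad L_c=\lceil\rho f_{c\min}\rceil,\qquad L'_c=\lceil\kappa f_{c\min}\rceil .
$$

A design is *near-fine* if, in every category $c$, it uses at least $L_c$ members of $\mathcal J$ and at least $L'_c$ members of $\mathcal K$. These requirements constrain $\mathcal J$ and $\mathcal K$ separately. They can always be met, since $L_c\le\min(\rho f_{c1},f_{c2})$ and $L'_c\le\min(\kappa f_{c1},f_{c3})$. When $C=1$, every design is near-fine.

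Let $\overline{\mathcal B}$ be a near-fine design of minimum distance. Our upper bounds are trivial if $\delta_{\overline{\mathcal B}}=\infty$, so their proofs assume that it is finite. Draw a block of $\overline{\mathcal B}$ uniformly at random, and then one $j$ and one $k$ uniformly from that block. Write $\alpha,\beta,\gamma$ for the expectations of $\delta_{ij},\delta'_{ik},\delta''_{jk}$. Then

$$
\delta_{\overline{\mathcal B}}=I(\rho\alpha+\kappa\beta+\rho\kappa\gamma). \tag{4}
$$

Taking expectations shows that $\gamma\ge\theta|\alpha-\beta|$ for a $\theta$-array, and that $\alpha,\beta,\gamma$ satisfy all three triangle inequalities for a metric array.

### 3.3 A sharper bound for the two-step algorithm

The algorithm of KSR solves two flow problems in $O(N^3)$ time. The first assigns $\rho$ members of $\mathcal J$ to each $i$, minimizing the sum of the $\delta_{ij}$ subject to the bounds $L_c$. The second completes these partial blocks with members of $\mathcal K$, minimizing the total distance subject to the bounds $L'_c$.

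**Proposition 1** *For any $\theta$-array and any number of categories, the two-step algorithm returns a near-fine design $\mathcal B_0$ with $\delta_{\mathcal B_0}\le\Phi(\rho,\kappa,\theta)\,\delta_{\overline{\mathcal B}}$. For a metric array, the multiplier is $1+2\rho\kappa/(\rho+\kappa)$.*

**Proof.** We begin with the comparison used by KSR. The first step produces a sum of $\delta_{ij}$ that is at most $I\rho\alpha$. One completion available to the second step gives each $i$ the members of $\mathcal K$ that it has in $\overline{\mathcal B}$. Applying (1) to every pair of controls in that completion gives

$$
\delta_{\mathcal B_0}\le H_0:=I\{\rho(1+\kappa)\alpha+\kappa(1+\rho)\beta\}. \tag{5}
$$

Suppose $\alpha\ge\beta$. Using (4) and $\gamma\ge\theta(\alpha-\beta)$,

$$
\begin{aligned}
H_0/I&=(\rho+\kappa+2\rho\kappa)\,\beta+\rho(1+\kappa)(\alpha-\beta),\\
\delta_{\overline{\mathcal B}}/I&\ge(\rho+\kappa)\,\beta+\rho(1+\theta\kappa)(\alpha-\beta).
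\end{aligned}
$$

Corresponding coefficients have ratios $1+2\rho\kappa/(\rho+\kappa)$ and $(1+\kappa)/(1+\theta\kappa)$. Both are at most $\Phi$, because $(1+x)/(1+\theta x)$ is nondecreasing for $x\geq 0$. The case $\beta\ge\alpha$ is symmetric. ■

### 3.4 An algorithm that threads one control to another

Now suppose the array is metric, and name the groups so that $\rho\le\kappa$. To *thread* a block is to pair each of its members of $\mathcal J$ with a different one of its members of $\mathcal K$. Number the controls so that the threads are $(j_\ell,k_\ell)$ for $\ell\le\rho$, and call $k_{\rho+1},\dots,k_\kappa$ *direct* controls. Define

$$
\tau_B=(\rho+\kappa)\sum_{\ell\le\rho}\delta_{ij_\ell}+(1+\rho)\sum_{\ell\le\rho}\delta''_{j_\ell k_\ell}+(1+\rho)\sum_{r>\rho}\delta'_{ik_r}. \tag{6}
$$

The *threaded cost* of a design with threaded blocks is $\sum_B\tau_B$. Let $\tau^*$ be its minimum over near-fine designs and their threadings. The first lemma says that threaded cost bounds distance, and the second says that it can be minimized.

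**Lemma 1** *For a metric array, every threaded block has $\delta_B\le\tau_B$.*

**Proof.** Let $P,Q,F$ be the three sums in (6), without their multipliers. Let $G=\sum_{\ell\le\rho}\delta'_{ik_\ell}$, so that $G\le P+Q$ by the triangle inequality. Apply (1) to each pair $(j,k)$ in the block that is not a thread. Each $j$ is in $\kappa-1$ such pairs, each threaded $k$ in $\rho-1$, and each direct $k$ in $\rho$. Hence

$$
\begin{aligned}
\delta_B&\le(P+G+F)+Q+(\kappa-1)P+(\rho-1)G+\rho F\\
&=\kappa P+\rho G+Q+(1+\rho)F\ \le\ \tau_B.\qquad■
\end{aligned}
$$

The next proof places controls in the middle layer of a network, as Zhang et al. (2023) do when matching two groups by two criteria. Balance in the last layer is built into the network. Balance in the middle layer is imposed through the red-blue matching problem, which Hochbaum, Levin and Rao (2020) connected with fine balance for two covariates.

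We use the following theorem of Mulmuley, Vazirani and Vazirani (1987). Given a graph with some edges colored red and an integer $w$, a randomized polynomial-time algorithm finds a perfect matching with exactly $w$ red edges, with probability at least $1/2$ if one exists.

**Lemma 2** *(i) If $C=1$, a design of threaded cost $\tau^*$ can be found in $O(N^3)$ time.*

*(ii) For any $C$, there is a randomized algorithm that, given rational $D>0$ and $0<\xi<1$, returns either nothing or a near-fine threaded design. If $\tau^*\le D$, then with probability at least $1-2^{-N-1}$ it returns one of threaded cost at most $\tau^*+\xi D$. Its time is polynomial in $N^C$, $1/\xi$ and the length of the input.*

**Proof.** Form an assignment problem with the following rows:

- $\rho$ thread slots and $\kappa-\rho$ direct slots for each $i$;
- a row $j^+$ for each $j$;
- $f_{c3}-L'_c$ discard rows for each category $c$.

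There is a column $j^-$ for each $j$, a column for each $k$, and $\kappa I-\sum_cL'_c$ spare columns. Rows and columns both number $n=J+K+\kappa I-\sum_cL'_c\le2N$. The permitted edges are these.

| Row | Column | Cost |
|---|---|---|
| thread slot of $i$ | any $j^-$ | $(\rho+\kappa)\delta_{ij}$ |
| $j^+$ | any $k$ | $(1+\rho)\delta''_{jk}$ |
| direct slot of $i$ | any $k$ | $(1+\rho)\delta'_{ik}$ |
| $j^+$ | its own $j^-$ | 0 |
| discard row of category $c$ | any $k$ in category $c$, or any spare column | 0 |

In a perfect matching, a thread slot takes $j^-$ exactly when $j^+$ takes some $k$. The matching therefore describes a threaded design, and its cost is the threaded cost. At most $f_{c3}-L'_c$ members of $\mathcal K$ are discarded from category $c$, so the bounds $L'_c$ hold. Conversely, every threaded design obeying these bounds gives a perfect matching. Its $K-\kappa I$ unused members of $\mathcal K$ take discard rows, and the remaining discard rows fill the spare columns. When $C=1$ the bound $L_1$ is automatic, which proves (i).

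For (ii), delete edges costing more than $D$. Give each remaining edge $e$ the rounded cost $w_e=\lfloor n\,\mathrm{cost}(e)/(\xi D)\rfloor$. Its *weight* is $w_e(N+1)^C$, increased by $(N+1)^{c-1}$ if $e$ joins a thread slot to a column $j^-$ with $j$ in category $c$. Write the total weight of a perfect matching in base $N+1$. The lowest $C$ digits are the category counts of the members of $\mathcal J$ used, and the remaining digits give the total rounded cost. The total weight is at most $(n^2/\xi+1)(N+1)^C$.

For every total in this range whose lowest digits meet the bounds $L_c$, seek a perfect matching with exactly that weight. To do so, replace each edge of weight $w$ by a path of $2w+1$ edges, and color red the $w$ edges in positions $1,3,\dots,2w-1$. A perfect matching uses either all the odd edges of this path, which represents using the original edge, or all the even edges. Run the red-blue algorithm $N+1$ times for each total, and keep the matching of least original cost among those found.

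If $\tau^*\le D$, a matching that represents an optimal threaded design survives the deletion. With probability at least $1-2^{-N-1}$, some matching of the same weight is found. It has the same rounded cost, and each of its $n$ edges lost less than $\xi D/n$ in rounding. Its cost is therefore at most $\tau^*+\xi D$. ■

Given a rational $0<\epsilon<1$, the *threaded algorithm* proceeds as follows.

**Step 1:** Compute $\mathcal B_0$ by the two-step algorithm and put $D=\delta_{\mathcal B_0}$. If $D$ is zero or infinite, return $\mathcal B_0$.

**Step 2:** Apply Lemma 2(i) if $C=1$. Otherwise apply Lemma 2(ii) with $\xi=\epsilon/(1+\kappa)$.

**Step 3:** If $\rho=\kappa$, repeat Step 2 with the roles of $\mathcal J$ and $\mathcal K$ exchanged.

**Step 4:** Among the designs obtained, including $\mathcal B_0$, return one of least distance.

### 3.5 A bound for the threaded algorithm

**Proposition 2** *For a metric array, the threaded algorithm returns a near-fine design $\mathcal B$.*

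*(i) If $C=1$, it is deterministic, takes $O(N^3)$ time, and has $\delta_{\mathcal B}\le\Psi(\rho,\kappa)\,\delta_{\overline{\mathcal B}}$.*

*(ii) For any $C$, its time is polynomial in $N^C$, $1/\epsilon$ and the length of the input, and with probability at least $1-2^{-N}$ it has $\delta_{\mathcal B}\le\{\Psi(\rho,\kappa)+\epsilon\}\,\delta_{\overline{\mathcal B}}$.*

**Proof.** Balance and running time follow from Lemma 2. If the algorithm stops in Step 1, then $\mathcal B_0$ is optimal by Proposition 1. Otherwise, thread each block of $\overline{\mathcal B}$ uniformly at random. Each pair $(j,k)$ in a block is a thread with probability $1/\kappa$, and each $k$ is direct with probability $1-\rho/\kappa$. Taking expectations in (6),

$$
\tau^*\le H_1:=I\{\rho(\rho+\kappa)\alpha+\rho(1+\rho)\gamma+(\kappa-\rho)(1+\rho)\beta\}.
$$

When $\rho=\kappa$, let $H_2$ be $H_1$ with $\alpha$ and $\beta$ exchanged. It bounds the minimum threaded cost in Step 3.

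In case (i), Lemmas 1 and 2 give $\delta_{\mathcal B}\le H_1$. In case (ii), Proposition 1 gives $\xi D\le\epsilon\,\delta_{\overline{\mathcal B}}$. If $\tau^*\le D$, the two lemmas give $\delta_{\mathcal B}\le H_1+\epsilon\,\delta_{\overline{\mathcal B}}$, except with probability at most $2^{-N-1}$. If $\tau^*>D$, then $\delta_{\mathcal B}\le D<H_1$. The same reasoning applies to $H_2$ when it is defined, and $\delta_{\mathcal B}\le H_0$ by (5). It remains to show that the smallest of these quantities is at most $\Psi\,\delta_{\overline{\mathcal B}}$.

By the triangle inequalities, the coefficients in

$$
(\alpha,\beta,\gamma)=\tfrac{\alpha+\beta-\gamma}{2}(1,1,0)+\tfrac{\alpha+\gamma-\beta}{2}(1,0,1)+\tfrac{\beta+\gamma-\alpha}{2}(0,1,1)
$$

are nonnegative. A linear inequality in $(\alpha,\beta,\gamma)$ may therefore be checked at these three vectors, where the values are as follows.

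| | $(1,1,0)$ | $(1,0,1)$ | $(0,1,1)$ |
|---|---|---|---|
| $\delta_{\overline{\mathcal B}}/I$ | $\rho+\kappa$ | $\rho(1+\kappa)$ | $\kappa(1+\rho)$ |
| $H_0/I$ | $\rho+\kappa+2\rho\kappa$ | $\rho(1+\kappa)$ | $\kappa(1+\rho)$ |
| $H_1/I$ | $\rho+\kappa+2\rho(\kappa-1)$ | $\rho(1+\kappa+2\rho)$ | $\kappa(1+\rho)$ |

Suppose $\kappa\ge3$ or $(\rho,\kappa)=(1,2)$. The ratios of the last row to the first are

$$
1+\frac{2\rho(\kappa-1)}{\rho+\kappa},\qquad 1+\frac{2\rho}{1+\kappa},\qquad 1 .
$$

The first of these equals $\Psi$, and it is the largest because $\kappa^2-1\ge\rho+\kappa$.

If $\rho=\kappa=2$, the average of $H_1/I$ and $H_2/I$ has values $(8,10,10)$, while $\delta_{\overline{\mathcal B}}/I$ has values $(4,6,6)$. The largest ratio is $2=\Psi(2,2)$.

If $\rho=\kappa=1$, then $H_0/I$, $H_1/I$ and $H_2/I$ have values $(4,2,2)$, $(2,4,2)$ and $(2,2,4)$. Their average is $4/3$ times the values $(2,2,2)$ of $\delta_{\overline{\mathcal B}}/I$. ■

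## 4 The bound in Proposition 1 is the best possible

### 4.1 A limit for all polynomial-time algorithms

KSR showed by example that their algorithm can lose a factor approaching 2 for triples. The following statement concerns every algorithm and every $(\rho,\kappa)$.

**Proposition 3** *Fix $\rho,\kappa\ge1$, a rational $\theta\in[0,1]$, and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm finds, for every $\theta$-array, a near-fine design $\mathcal B$ with $\delta_{\mathcal B}\le\{\Phi(\rho,\kappa,\theta)-\epsilon\}\,\delta_{\overline{\mathcal B}}$. This holds for each of the following classes of problems:*

*(i) $C$ is unrestricted and all distances are finite; if $\theta=1$, they may be taken to be absolute differences in a single covariate;*

*(ii) $C=1$ and infinite distances are allowed.*

The proof starts from the *label cover* problem. An instance is a bipartite graph on $V_1\cup V_2$ without isolated vertices, in which all vertices of $V_2$ have the same degree, together with a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge. Labels $a_u\in\Sigma_1$ and $b_v\in\Sigma_2$ *satisfy* the edge $uv$ if $\pi_{uv}(a_u)=b_v$. For every $\eta>0$, there are finite alphabets $\Sigma_1,\Sigma_2$ for which it is NP-hard to distinguish

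- *yes-instances*, in which some labeling satisfies every edge, from
- *no-instances*, in which no labeling satisfies more than a fraction $\eta$ of the edges.

See Arora et al. (1998) and Raz (1998), and Feige (1998) for the version with equal degrees.

### 4.2 Balance constraints that carry labels

The construction is the same for any number $m\ge2$ of comparison groups, and we give it in that form for use in §6.2. A block takes $\rho_g$ controls from group $g=1,\dots,m$, and its distance is the sum over all pairs of its units from different groups. A $\theta$-array satisfies (1) and (2) for $\mathcal I$ with any two comparison groups. Near-fine balance is defined as before, with the minimum in $f_{c\min}$ taken over all groups. For $U\subseteq\{1,\dots,m\}$, put

$$
R=\sum_{g=1}^m\rho_g,\quad R_U=\sum_{g\in U}\rho_g,\quad
Y_U=R_U\{1+\theta(R-R_U)\},\quad Z_U=\sum_{g\in U}\rho_g(1+R-\rho_g).
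$$

**Lemma 3** *Fix $m$, $\rho_1,\dots,\rho_m$, a rational $\theta\in[0,1]$, and a nonempty $U$. A label cover instance can, in polynomial time, either be recognized as not a yes-instance or be converted into an integer $T\ge1$ and a matching problem with a finite $\theta$-array such that:*

*(a) for a yes-instance, some near-fine design has distance $TY_U$;*

*(b) for a no-instance, every near-fine design has distance at least $(1-\eta R^2)TZ_U$.*

*When $\theta=1$, the distances are absolute differences in one covariate.*

**Proof.** *Tests and sites.* A *test* is a tuple $t=(v,u_1,\dots,u_m)$ in which $v\in V_2$ and each $u_g$ is a neighbor of $v$, with repetition allowed. A *site* of $t$ is a pair $(t,\sigma)$ with $\sigma\in\Sigma_1^m$ and

$$
\pi_{u_1v}(\sigma_1)=\dots=\pi_{u_mv}(\sigma_m).
$$

A test with no site shows that we do not have a yes-instance, so assume that every test has one. Let $T$ be the number of tests and $S$ the number of sites.

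*Categories.* For each $g$ and each $u\in V_1$, list the tests having $u_g=u$ as $t_1,\dots,t_d$. Build a directed network with a source, a sink, and inner nodes $(a,p)$ for $a\in\Sigma_1$ and $1\le p<d$. For every $a$, read $(a,0)$ as the source and $(a,d)$ as the sink. Each site $(t_p,\sigma)$ contributes an arc from $(\sigma_g,p-1)$ to $(\sigma_g,p)$, carrying the label $\sigma_g$. Parallel arcs are allowed. A path from source to sink passes through one site of each listed test and has the same label throughout.

Let $\mathcal N_g$ be the disjoint union of these networks over $u$, so that each site is exactly one arc of $\mathcal N_g$. The categories are the nodes of the disjoint networks $\mathcal N_1,\dots,\mathcal N_m$. The *quota* $q_c$ of node $c$ is its in-degree, plus one if it is a source and minus one if it is a sink. Quotas are nonnegative and sum to $S$ in each $\mathcal N_g$.

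*Units.* Each site holds one member of $\mathcal I$ and $2\rho_g$ controls of each group $g$. Of these controls, $\rho_g$ are *active* and have as their category the tail of the site's arc in $\mathcal N_g$. The other $\rho_g$ are *idle* and have its head as their category.

A separate *reserve* holds $(m-1)S$ members of $\mathcal I$. For each $g$ and each category $c$ outside $\mathcal N_g$, it also holds $\rho_gq_c$ controls of group $g$ in category $c$. The reserve thus has exactly enough controls for its own members of $\mathcal I$.

Assign the $mS$ members of $\mathcal I$ to categories in any way that puts $q_c$ in category $c$. Group $g$ has at least $\rho_gq_c$ controls in every category: at a node of $\mathcal N_g$ it has $\rho_g$ for each incident arc, and every source has an outgoing arc. Hence $f_{c\min}=q_c$. Since the quotas sum to $I$, a design is near-fine exactly when it uses $\rho_gq_c$ controls of group $g$ in category $c$ for all $g$ and $c$.

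*Distances.* Put $M=1+TR(1+R)$ and number the sites $s=1,\dots,S$. On a line, place the reserve at 0 and the units of site $s$ at $sM$, except that active controls of groups in $U$ go at $sM+1$. The distance between two units is the absolute difference in position, multiplied by $\theta$ if both are active controls of the same site. The distance between two controls then lies between $\theta$ times their separation on the line and that separation itself, which gives (1) and (2).

*Balanced designs as flows.* Call a design *local* if each block lies within one site or within the reserve. Any other design has distance at least $M-1\ge TZ_U$, so only local designs need be considered.

In a local design, let $x_{gs}\in\{0,\dots,\rho_g\}$ count the active controls of group $g$ used at site $s$. At a node $c$ of $\mathcal N_g$, the number of controls of group $g$ used is

$$
\sum_{s\text{ leaving }c}x_{gs}+\sum_{s\text{ entering }c}(\rho_g-x_{gs}).
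$$

This equals $\rho_gq_c$ exactly when outflow minus inflow is $\rho_g$ at a source, $-\rho_g$ at a sink, and zero at an inner node. The reserve meets the quotas for group $g$ outside $\mathcal N_g$. So a local design is near-fine if and only if, for each $g$, the numbers $x_{gs}$ form an integer flow of value $\rho_g$ from each source of $\mathcal N_g$ to its sink.

*Proof of (a).* Given a labeling that satisfies every edge, select for each test the site with $\sigma=(a_{u_1},\dots,a_{u_m})$. Use all the active controls at selected sites and all the idle controls at other sites. This sends $\rho_g$ units of flow along a path labeled $a_u$ in the network for $(g,u)$, so the design is near-fine. Each selected site contributes $R_U+\theta R_U(R-R_U)=Y_U$, and every other block contributes zero.

*Proof of (b).* Take a local near-fine design. The network for $(g,u)$ is acyclic, so its flow splits into $\rho_g$ paths from source to sink. Let $\Lambda_{gu}$ be the set of their labels, so that $1\le|\Lambda_{gu}|\le\rho_g$. For $g<h$, say that a test has a *$(g,h)$-collision* if

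$$
\pi_{u_gv}(a)=\pi_{u_hv}(a')\quad\text{for some }a\in\Lambda_{gu_g},\ a'\in\Lambda_{hu_h}.
$$

Fix $g<h$ and label the graph by independent uniform choices. Give each $u$ a random label from $\Lambda_{gu}$. For each $v$, choose a random neighbor $u'$ and a random $a'\in\Lambda_{hu'}$, and give $v$ the label $\pi_{u'v}(a')$. Because degrees in $V_2$ are equal, for a random edge $uv$ the triple $(v,u,u')$ is distributed as $(v,u_g,u_h)$ in a random test. Given a triple with a collision, the edge is satisfied with probability at least $1/(\rho_g\rho_h)$. In a no-instance, therefore, at most a fraction $\eta\rho_g\rho_h$ of the tests have a $(g,h)$-collision. Summing over pairs, at least $(1-\eta R^2)T$ tests have no collision.

Consider such a test. None of its sites uses active controls from two different groups $g$ and $h$, for then $\sigma_g$ and $\sigma_h$ would give a collision. An active control of a group $g\in U$ used at one of these sites is therefore at distance one from the member of $\mathcal I$ in its block. It is also at distance one from each of the $R-\rho_g$ controls of other groups in the block, since they are idle. The flow passes through the sites of the test, so those sites use $\rho_g$ active controls of group $g$ in total. The test contributes $\sum_{g\in U}\rho_g(1+R-\rho_g)=Z_U$, which proves (b). ■

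**Proof of Proposition 3.** Take $m=2$ and $(\rho_1,\rho_2)=(\rho,\kappa)$. For $U=\{1\}$, $\{2\}$ and $\{1,2\}$, the ratio $Z_U/Y_U$ is respectively

$$
\frac{1+\kappa}{1+\theta\kappa},\qquad\frac{1+\rho}{1+\theta\rho},\qquad1+\frac{2\rho\kappa}{\rho+\kappa}.
$$

Choose $U$ to attain the maximum, which is $\Phi$, and choose $\eta$ with $(1-\eta R^2)\Phi>\Phi-\epsilon$. By Lemma 3, an algorithm with multiplier $\Phi-\epsilon$ would distinguish yes-instances from no-instances. This proves (i).

For (ii), remove the categories from these problems by adding units that absorb the unused controls, a device of Rosenbaum, Ross and Silber (2007). For each $c$, add $f_{c2}/\rho-f_{c1}$ new members of $\mathcal I$; this is a nonnegative integer in our construction. Each comes with $\kappa$ new members of $\mathcal K$. It has distance zero to these and to the original members of $\mathcal J$ in category $c$. Do the same with the roles of $\mathcal J$ and $\mathcal K$ exchanged. Set all other new entries of $\delta$ and $\delta'$ to infinity, and all new entries of $\delta''$ to zero.

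If $\delta_{ij}$ and $\delta'_{ik}$ are both finite, then either all three units are original or all three distances are zero. The result is thus a $\theta$-array. In any design of finite distance, the new units absorb exactly the surplus of each category at no cost, leaving a near-fine design of the original problem. Every near-fine design arises in this way, so the same gap holds with $C=1$. ■

## 5 Which covariate distances receive which guarantee?

Absolute differences in a propensity score or its logit are metric. So is the square-root Mahalanobis distance with a common covariance matrix, whether computed from covariates or from their pooled ranks. So is any nonnegative combination of these. To match exactly on a variable, set the distance to infinity for every pair that disagrees on it, including pairs of controls. The array remains metric, and Propositions 1 and 2 both apply.

A caliper that replaces selected $\delta_{ij}$ or $\delta'_{ik}$ by infinity can destroy the metric property, but it preserves (1) and (2). Proposition 1 then still applies with $\theta=1$.

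KSR also propose dividing the three sums in (3) by $\rho$, $\kappa$ and $\rho\kappa$. For that objective, the optimal distance is $I(\alpha+\beta+\gamma)$, with the averages taken in its own optimal design. The argument for (5) bounds the two-step design by $2I(\alpha+\beta)$. The multiplier is then at most 2 for every $\rho$ and $\kappa$, provided only that the undivided distances satisfy (1).

## 6 Discussion

### 6.1 Summary

With unrestricted categories, the best polynomial-time multiplier for $\theta$-arrays is $\Phi(\rho,\kappa,\theta)$, unless P = NP. With metric distances and a fixed number of categories, threading gives the smaller multiplier $\Psi(\rho,\kappa)+\epsilon$ with high probability.

We have not shown that $\Psi$ is best possible. Also, while the threaded algorithm for $C=1$ needs only ordinary assignment software, Lemma 2(ii) is a polynomial-time result rather than a practical recipe. Du (2026) has announced a deterministic algorithm for bipartite red-blue matching, which would remove the randomization; nothing above relies on it.

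### 6.2 Four or more groups

In the setting of §4.2, call the distances metric if the triangle inequality holds for any three units from different groups. The algorithms below adapt the hub and path constructions familiar for groups of equal size; see Bandelt, Crama and Spieksma (1994).

**Proposition 4** *Fix $m\ge2$, $\rho_1,\dots,\rho_m$ and a rational $\theta\in[0,1]$.*

*(i) For $\theta$-arrays with unrestricted $C$, the multiplier $\max_{U\ne\emptyset}Z_U/Y_U$ is attainable in polynomial time, and no smaller constant is attainable unless P = NP. It equals $m$ when every $\rho_g=1$.*

*(ii) If every $\rho_g=1$, the distances are metric and $C=1$, then the multiplier $m(m+4)/(4m+1)$ is attainable in deterministic polynomial time.*

**Proof.** For (i), match each comparison group optimally to $\mathcal I$, subject to its own balance bounds. Let $\alpha_g$ be the average distance in $\overline{\mathcal B}$ from a member of $\mathcal I$ to its controls in group $g$, and let $U(x)=\{g:\alpha_g>x\}$. By (1), the resulting design has distance at most

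$$
I\sum_g\rho_g(1+R-\rho_g)\alpha_g=I\int_0^\infty Z_{U(x)}\,dx .
$$

By (2),

$$
\delta_{\overline{\mathcal B}}\ge I\Big(\sum_g\rho_g\alpha_g+\theta\sum_{g<h}\rho_g\rho_h|\alpha_g-\alpha_h|\Big)=I\int_0^\infty Y_{U(x)}\,dx .
$$

Comparing integrands gives the multiplier, and Lemma 3 gives the hardness. When every $\rho_g=1$, we have $Z_U/Y_U=m/\{1+\theta(m-|U|)\}$, whose maximum is $m$.

For (ii), write $\delta_{\overline{\mathcal B}}=P+Q$, where $P$ sums the distances involving $\mathcal I$ and $Q$ sums the rest. The design in (i) has distance at most $mP$. Next put $\mathcal I$ in position 0 and the comparison groups in positions $1,\dots,m$ in some order. Charge each block $p(m+1-p)$ times the distance between its units in positions $p-1$ and $p$, summed over $p$. By the triangle inequality, the charge is at least the block's distance. The total charge is minimized by a flow of value $I$ through the $m+1$ layers, with capacity one at each unit.

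Under a uniformly random order, the expected charge of $\overline{\mathcal B}$ is

$$
P+\binom m2^{-1}Q\sum_{p=2}^mp(m+1-p)=P+\frac{m+4}{3}\,Q .
$$

Try all $m!$ orders and keep the best design, including the one from (i). Its distance is at most

$$
\frac{m+1}{4m+1}\,mP+\frac{3m}{4m+1}\Big(P+\frac{m+4}{3}Q\Big)=\frac{m(m+4)}{4m+1}\,(P+Q).\qquad■
$$
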